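\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\td}{\tilde d}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sep}{sep}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\newenvironment{Frame}[1]{\begin{mdframed}[frametitle={#1},frametitlerule=true,
linewidth=1pt,skipabove=\baselineskip,skipbelow=\baselineskip,nobreak=true]}{\end{mdframed}}

\title{A Short Proof of Robust Distributed Clustering\\ under Approximation Stability}
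\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit $k$-median clustering with $z$ outliers on data held by $s$ machines. Awasthi, Bakshi, Balcan, White and Woodruff showed that if the instance is $(1+\alpha,\epsilon)$-approximation stable and its optimal clusters are large enough, then $\tilde O(sk+z)$ communication suffices to find a clustering that is $O(\epsilon)$-close to optimal. We give a short proof of this theorem whose only outside ingredient is the Chernoff bound. Its core is that a greedy scan of the points locates all but $O(1+1/\alpha)$ of the optimal centers.

The proof also gives more. The output is $\epsilon$-close, no estimate of the optimal cost is needed, and on a single machine clusters of size $\epsilon(n-z)$ suffice. The communication bound is for fixed $\alpha$, and we show that it cannot hold uniformly in $\alpha$.
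\end{abstract}

\section{Introduction}

The $k$-median problem asks for $k$ centers that minimize the total distance from the data points to their centers. For noisy data one may also discard $z$ points as outliers. When the data is split among $s$ machines, the scarce resource is communication, and Guha, Li and Zhang \cite{GLZ} obtained constant-factor guarantees using $\tilde O(sk+z)$ of it.

A solution whose cost is within a constant factor of optimal may still group the points wrongly. Balcan, Blum and Gupta \cite{BBG} addressed this with $(1+\alpha,\epsilon)$-approximation stability, the assumption that every $(1+\alpha)$-approximate solution agrees with the target on all but an $\epsilon$ fraction of the points. Awasthi, Bakshi, Balcan, White and Woodruff \cite{ABBWW} brought outliers, distribution and stability together. Their main theorem (Theorem 5.1 there, built on the centralized Theorem 3.1) recovers the optimal clustering of a stable instance up to error $O(\epsilon)$, with $\tilde O(sk+z)$ communication.

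Their proof forms the components of a common-neighbor graph, bounds the number of cheap outlier components by a cyclic exchange, and purifies the clusters using median distances. It estimates the optimal cost with the iterative rounding algorithm of \cite{KLS}. The distributed version adds a second level of graphs, sampled centers and nested binary searches. We show that the theorem can be proved without this machinery.

\subsection{Our contributions}

We search for approximate \emph{centers}, so there are no approximate clusters to build or repair.

\begin{enumerate}
\item In Section \ref{sec:central}, we prove the centralized theorem by two exchange arguments. The first shows that any centers near the optimal ones induce a $(1+\alpha)$-approximate clustering. The second shows that a greedy scan finds all but $O(1+1/\alpha)$ such centers. The required cluster size drops from $2(1+5/\alpha)\epsilon(n-z)$ to $\epsilon(n-z)$.

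\item In Sections \ref{sec:few} and \ref{sec:many}, we prove the main theorem under its original hypotheses, with error $\epsilon$ in place of $O(\epsilon)$. With few outliers, the centers can be read off a uniform sample. With many, the machines can afford to send a fine net of their data, and the coordinator runs the centralized search on it alone.

\item In Appendix \ref{sec:alpha}, we show that the constant in $\tilde O(sk+z)$, like the exponent in the running time of \cite{ABBWW}, depends on $\alpha$, and that no protocol avoids this. The dependence is not displayed in \cite{ABBWW}. The appendix only settles how the statement must be read, and the proof does not use it.
\end{enumerate}

The $\Omega(sk+z)$ lower bounds of \cite{ABBWW} are separate results, which we do not revisit.

\subsection{Related Work}

The closest work is \cite{ABBWW} itself, and we know of no other proof of its main theorem. We keep three of its ideas: scoring a candidate by the cost of serving as many points as the smallest optimal cluster has; replacing that cluster by one group of outliers while borrowing points from another; and enumerating the few remaining choices. The argument of reassigning an $\epsilon$ fraction of the points is from \cite{BBG}. Without outliers, Awasthi, Blum and Sheffet \cite{ABS} already guessed the few expensive clusters, and so handled clusters of size about $\epsilon n$.

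Our other tools are also familiar. The greedy scan is the filtering step of \cite{CGTS,MP}. Farthest-first traversal is due to Gonzalez \cite{Gon}. It is used for distributed summaries in \cite{MKCWM,GLZ,CPP}, and sharing one outlier budget among the machines comes from \cite{GLZ}. Sampling a stable instance appears in \cite[Appendix A]{ABBWW}. Deleting the points whose neighbors are farthest away is a heuristic from \cite{RRS}, analyzed for robust clustering by Jiang and Zhou \cite{JZ}.

In the worst case, constant-factor approximations with outliers are given in \cite{Chen,KLS,Jiang}, but such factors do not imply closeness when $\alpha$ is small. Jiang's $k$-means analysis \cite{Jiang} charges the cells in excess of $k$ to the optimal cost, in a spirit similar to our Lemma \ref{lem:count}. Chekuri and Gupta \cite{CG} treat outliers under a different assumption, perturbation resilience.

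\section{Preliminaries}

Let $V$ be a set of $n$ points with metric $d$, where distinct points may coincide, and put $m=n-z$. A \emph{clustering} $\cC=(C_1,\dots,C_k)$ consists of disjoint, possibly empty, subsets of $V$ with $m$ points in total. Centers are chosen from $V$, and we write
\[
d(\cC,y)=\sum_i\sum_{v\in C_i}d(v,y_i),\qquad \cost(\cC)=\min_{y\in V^k}d(\cC,y).
\]
Fix an optimal clustering $(C_1^*,\dots,C_k^*)$ with centers $c=(c_1,\dots,c_k)$. Both it and its cost are denoted by $\OPT$. The words \emph{inlier} and \emph{outlier} refer to this clustering, and an inlier $v\in C_i^*$ \emph{pays} $d(v,c_i)$. Let $C_1^*$ be a smallest cluster and let $L=|C_1^*|$. A clustering $\cC$ is \emph{$\epsilon$-close} if $\sum_i|C_i^*\setminus C_{\pi(i)}|<\epsilon m$ for some permutation $\pi$.

\begin{definition}(\emph{approximation stability} \cite{BBG,ABBWW}.)
The instance is \emph{$(1+\alpha,\epsilon)$-approximation stable} if every clustering of cost at most $(1+\alpha)\OPT$ is $\epsilon$-close.
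\end{definition}

From now on we assume stability and $L\ge\epsilon m$, where $\alpha,\epsilon>0$. Put $W=\OPT$. If $\OPT=0$, instead take $W>0$ so small that no clustering has cost in $(0,\alpha W]$. In both cases $\OPT\le W$, and every clustering of cost at most $\OPT+\alpha W$ is $\epsilon$-close. Define
\[
q=\lceil\epsilon m\rceil\le L,\qquad D=\alpha W/q .
\]
Thus $D$ is the slack available per misplaced point.

\begin{fact}\label{fact:move}
If $\sum_i|C_i^*\setminus C_i|=q$, then $\cost(\cC)>\OPT+qD$. In particular, $d(c_i,c_j)>D$ for $i\ne j$.
\end{fact}

\begin{proof}
The identity permutation mismatches $q$ points. Any other permutation mismatches $C_i^*\cap C_i$ for at least two indices $i$, hence at least $2L-q\ge q$ points. So $\cC$ is not $\epsilon$-close. For the second claim, moving $q$ points from $C_i^*$ to $C_j^*$ adds at most $q\,d(c_i,c_j)$ to the cost.
\end{proof}

In the \emph{coordinator model}, $V$ is partitioned arbitrarily among $s$ machines, each of which talks to a coordinator. All parties know $n,k,z,\alpha,\epsilon$, and can compute the distance between points they have seen. They do not know $\OPT$ or $L$. A point, a distance or a count takes one \emph{word} of $\tilde O(1)$ bits. At the end, each machine must give each of its points a cluster index or discard it.

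\section{Centralized Approximation Stability with Outliers}\label{sec:central}

We begin with a single machine.

\begin{theorem}(Centralized Clustering.)\label{thm:central}
Consider a $(1+\alpha,\epsilon)$-approximation stable instance of $k$-median with $z$ outliers whose optimal clusters each have at least $\epsilon(n-z)$ points. An $\epsilon$-close clustering can be found deterministically in time $n^{O(1+1/\alpha)}$.
\end{theorem}

Centers $A=(a_1,\dots,a_k)$ \emph{induce} a clustering: assign each point to its nearest center, breaking ties by index, and discard the $z$ farthest points. This clustering minimizes $d(\cdot,A)$. Although $A$ may serve it poorly, our first lemma, applied with $g(v,i)=d(v,a_i)$, shows that the optimal centers serve it well when each $a_i$ is near $c_i$.

\begin{lemma}\label{lem:round}
Suppose $|g(v,i)-d(v,c_i)|\le\theta\le D/2$ for all $v\in V$ and $i\in[k]$. If the clustering $\cP$ minimizes $\sum_i\sum_{v\in P_i}g(v,i)$, then $d(\cP,c)\le\OPT+2q\theta$. In particular, $\cP$ is $\epsilon$-close.
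\end{lemma}

\begin{proof}
Pair the inliers that $\cP$ discards with the equally many outliers that it keeps. Then $\cP$ arises from $\OPT$ by \emph{moves}, each of which removes a point $v$ from some cluster $i$ and inserts a point $v'$ into some cluster $j$. Here either $v'=v$ and $j\neq i$, or $v'$ is the outlier paired with $v$. Every subset of the moves yields a clustering. Undoing a move cannot improve $\cP$, so $g(v',j)\le g(v,i)$, and therefore $d(v',c_j)-d(v,c_i)\le2\theta\le D$. If there were $q$ or more moves, making exactly $q$ of them would contradict Fact \ref{fact:move}. So there are fewer than $q$, and the bound follows.
\end{proof}

To find such centers we score the points. For an integer $\ell$, let $V_a$ consist of $\ell$ points nearest to $a$, counting $a$ itself, and put
\[
f_\ell(a)=\sum_{v\in V_a}d(v,a),\qquad \gamma=\alpha W/128=qD/128 .
\]
If $\ell\le L$, then $\sum_i f_\ell(c_i)\le\OPT$, so few optimal centers have a high score. The key lemma is a converse: few other places have a low score.

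\begin{lemma}\label{lem:count}
Let $\min\{L,z+q\}\le\ell\le L$. If the points of $N\subseteq V$ are pairwise more than $D/8$ apart and all satisfy $f_\ell\le\gamma$, then $|N|\le k+2+2W/\gamma$.
\end{lemma}

\begin{proof}
Let $S=\{c_1,\dots,c_k\}$, and let $w(a,\rho)$ be the total paid by the inliers in the open ball $B(a,\rho)$. Suppose $a\in N$ and $0<\rho\le d(a,S)/2$. An inlier inside the ball pays at least $\rho$, and a point of $V_a$ outside it adds at least $\rho$ to $f_\ell(a)$. Hence
\begin{equation}\label{eq:markov}
\text{all but at most }\frac{\gamma+w(a,\rho)}{\rho}\text{ points of $V_a$ are outliers lying in }B(a,\rho).
\end{equation}

Delete from $N$ the at most $k$ points within $D/16$ of $S$. Also delete the points with $w(a,D/32)>\gamma$. There are at most $W/\gamma$ of these, since their balls are disjoint. Call the remaining set $M$, and suppose for contradiction that $|M|>2+W/\gamma$. For $a\in M$, by \eqref{eq:markov}, all but $q/2\le\ell/2$ points of $V_a$ are outliers in $B(a,D/32)$. So $V_a\cup V_b$ contains at least $\ell$ outliers for distinct $a,b\in M$. In particular $\ell\le z$, which forces $\ell=L$.

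For $a\in M$, put
\[
S_a=\{a,c_2,\dots,c_k\},\qquad R_a=\min_{b\in M\setminus\{a\}}d(b,S_a)>0 .
\]
The balls $B(a,R_a/4)$ are disjoint, because $R_a\le d(a,b)$ for all $b\in M\setminus\{a\}$. Let $b_1$ and $b_2$ be points of $M$ nearest to $c_1$ and to $S\setminus\{c_1\}$, respectively (omit $b_2$ if $k=1$). More than $W/\gamma$ other points remain in $M$, so one of them, $a$, has $w(a,R_a/4)\le\gamma$. Moreover,
\[
R_a\le d(b_1,a)\le2d(a,c_1)\qquad\text{and}\qquad R_a\le d(b_2,S\setminus\{c_1\})\le d(a,S\setminus\{c_1\}).
\]
So \eqref{eq:markov} applies with $\rho=R_a/4$, and the number $t$ of inliers in $V_a$ satisfies $tR_a\le8\gamma$.

Let $b$ attain the minimum in $R_a$. Starting from $\OPT$, discard $C_1^*$ and replace $c_1$ by $a$. Assign the $L-t$ outliers of $V_a$ to $a$. Assign $t$ outliers of $V_b\setminus V_a$ to the center in $S_a$ nearest to $b$. The cost grows by at most $f_\ell(a)+f_\ell(b)+tR_a\le10\gamma<\alpha W$. But the new clustering discards $L\ge q$ inliers, so it is not $\epsilon$-close, a contradiction.
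\end{proof}

This suggests the following algorithm. For use in Section \ref{sec:many}, we let it see an approximation $\td$ of the metric, and write $\tilde f_\ell$ for the score computed from $\td$. In this section one may take $\td=d$ and $\lambda=0$.

\begin{Frame}{\textbf{Algorithm 1} : Listing Candidate Centers}
\texttt{Input}: Points $V$ with metric $\td$, parameters $k,\alpha$.

\noindent For every $\ell\in[n]$ and every $r\in\{\td(u,v):u,v\in V\}$:
\begin{enumerate}
\item Scan $V$ in increasing order of $\tilde f_\ell$. Keep a point if it is more than $r$ away from all points kept so far.
\item If at least $k$ points are kept, let $G$ be the first $k$. List every set $A$ of $k$ kept points with $|A\setminus G|\le2+640/\alpha$.
\end{enumerate}
\texttt{Output}: All listed sets.
\end{Frame}

Since $|G\setminus A|=|A\setminus G|$, the length of the list and the running time are $n^{O(1+1/\alpha)}$.

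\begin{lemma}\label{lem:list}
Suppose $|\td-d|\le\lambda\le\frac{\gamma}{3(z+q)}$ on all pairs, and $D/8+\lambda\le r\le(D-\lambda)/2$. Then some listed set, suitably ordered, satisfies $\td(a_i,c_i)\le r$ for all $i$.
\end{lemma}

\begin{proof}
Take $\ell=\min\{L,z+q\}$, so that $|\tilde f_\ell-f_\ell|\le\ell\lambda\le\gamma/3$. The algorithm performs the scan with threshold $r$, because rounding $r$ down to a value of $\td$ changes nothing. In that scan, each $c_i$ has a kept point $a_i$, possibly itself, with $\td(a_i,c_i)\le r$ and $\tilde f_\ell(a_i)\le\tilde f_\ell(c_i)$. The $a_i$ are distinct, as $\td(c_i,c_j)>D-\lambda\ge2r$.

Let $N$ be the set of kept points with $\tilde f_\ell\le2\gamma/3$. These are kept first, so Lemma \ref{lem:count} gives $|N\setminus G|\le2+2W/\gamma$. If $a_i\notin N$, then $f_\ell(c_i)>\gamma/3$, which holds for at most $3W/\gamma$ indices. So at most $2+5W/\gamma=2+640/\alpha$ of the $a_i$ lie outside $G$.
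\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:central}]
Run Algorithm 1 with $\td=d$. Compute the cost of the clustering induced by each listed set, by trying all $n$ centers for each cluster, and return the cheapest. By Lemmas \ref{lem:list} and \ref{lem:round} with $r=\theta=D/2$, its cost is at most $\OPT+\alpha W$. Hence it is $\epsilon$-close.
\end{proof}

\begin{remark*}
Under the stronger assumption $L\ge2(1+5/\alpha)\epsilon m$, \cite[Theorem 3.1]{ABBWW} states the finer running time $\mathrm{poly}\big(n,(\frac{\alpha}{\epsilon}(k+\frac1\alpha))^{1/\alpha}\big)$. For $\lambda=0$ our proof also works with $\ell=L$, and then $f_L(a_i)\le W$ for all $i$. A kept point with $f_L\le W$ has at least $\max\{1,L-4q/\alpha\}\ge\epsilon m$ points within distance $D/4$, and these balls are disjoint for $r=D/2$. So each scan may stop after keeping $n/(\epsilon m)$ points, and the time becomes $\mathrm{poly}(n)\cdot(n/(\epsilon m))^{O(1/\alpha)}$. This gives the finer bound whenever $z/n$ is bounded away from $1$. For $z=(1-o(1))n$ we do not claim that bound. The proof in \cite{ABBWW} counts $n^{O(1/\alpha)}$ tuples, and the main theorem asks for no more.
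\end{remark*}

\section{Distributed Approximation Stability with Few Outliers}\label{sec:few}

The main theorem assumes that every optimal cluster has at least
\[
L_0=\max\left\{2\left(1+\frac{22}{\alpha}\right)\epsilon(n-z),\ \kappa\,\frac{n-z}{sk}\right\}
\]
points, where $\kappa>0$ is any fixed constant. We first treat the case in which the outliers are too few to imitate a cluster.

\begin{theorem}\label{thm:few}
If $L\ge L_0$ and $q\ge2z+6$, then with high probability Algorithm 2 outputs an $\epsilon$-close clustering, using polynomial time and $O(sk\log n+z)$ words.
\end{theorem}

\begin{Frame}{\textbf{Algorithm 2} : Distributed $k$-median with Few Outliers}
\texttt{Input}: Distributed points $V$. Set $p=\min\{1,K\log n/L_0\}$ for a large constant $K$, and $h=\lfloor pL_0/2\rfloor$.
\begin{enumerate}
\item Each point is sent to the coordinator independently with probability $p$.
\item Let $\rho(v)$ be the least radius of a closed ball around the sampled point $v$ that holds $h+1$ sampled points. The coordinator deletes the $h$ sampled points with largest $\rho$.
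\item It picks $k$ survivors, each as far as possible from those already picked, and sends them to all machines.
\end{enumerate}
\texttt{Output}: The clustering induced by these $k$ points.
\end{Frame}

\begin{proof}
Call an inlier \emph{good} if it pays at most $D/12$, and call all other points of $V$ \emph{bad}. Since $\epsilon m>q-1\ge5q/6$, we have $L_0\ge3z+36q/\alpha$. So there are at most $z+12q/\alpha\le L_0/3$ bad points, and each optimal cluster has at least $2L_0/3$ good ones. By Chernoff bounds, with high probability the sample has at most $h$ bad points, more than $h$ good points from each cluster, and $O(sk\log n)$ points in all. The last bound uses $n\le2m$.

Every good sampled point then has $\rho\le D/6$, and hence so does every survivor. A ball with $h+1$ sampled points contains a good one, so every survivor is within $D/6+D/12=D/4$ of some $c_i$. Also, a good point of each cluster survives. By Fact \ref{fact:move}, the survivors thus form $k$ nonempty groups of diameter at most $D/2$, more than $D/2$ apart. Step 3 picks one point from each group, and Lemma \ref{lem:round} applies with $\theta=D/4$.

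To find the $z$ farthest points, each machine reports its largest distance to the centers. Then, $z$ times, the machine with the largest report discards that point and reports again. This takes $O(s+z)$ words.
\end{proof}

\section{Distributed Approximation Stability with Many Outliers}\label{sec:many}

We now prove the main theorem, for every value of $z$.

\begin{theorem}(Distributed Clustering.)\label{thm:main}
Consider a $(1+\alpha,\epsilon)$-approximation stable instance of $k$-median with $z$ outliers whose optimal clusters each have at least $L_0$ points. There is a protocol that runs in time $n^{O(1+1/\alpha)}$ and, with high probability, outputs an $\epsilon$-close clustering using
\[
O\big(sk\log n+(z+1)(1+1/\alpha)^3\big)
\]
words. For every fixed $\alpha>0$ this is $\tilde O(sk+z)$ communication, uniformly in $\epsilon$.
\end{theorem}

By Theorem \ref{thm:few} we may assume $q\le2z+5$. The only size assumption used in this case is $L\ge q$, and stability persists when $\alpha$ decreases, so we may also assume $\alpha\le1$.

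The machines round each point to a nearby representative, and the coordinator searches the rounded instance. Write $\sep(A)$ for the least $\td$-distance between two points of $A$, with $\sep(A)=\infty$ if $k=1$.

\begin{Frame}{\textbf{Algorithm 3} : Distributed $k$-median with Many Outliers}
\texttt{Input}: Distributed points $V$. Set $\eta=\alpha/100$ and $T=\lceil4(z+q)/\eta^3\rceil$.
\begin{enumerate}
\item The \emph{gap} of a point is its distance to the points already sent by its machine ($\infty$ if there are none). Each machine reports its largest gap. Repeat $sk+z+T$ times, or until all gaps are $0$: the machine with the largest report sends that point and reports again.
\item Each machine maps each of its points $v$ to a nearest point $\phi(v)$ that it sent, and sends the multiplicities. The coordinator now knows the metric $\td(u,v)=d(\phi(u),\phi(v))$. It sets $\lambda$ to twice the largest gap, $\mu=\lambda/\eta$, and $\sigma=\lambda/\eta^2$.
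\item The coordinator runs Algorithm 1 on $(V,\td)$. Call $(\cQ,y)$ \emph{admissible} if $\cQ$ is induced under $\td$ by a listed set $A$ with $\sep(A)>12\sigma$, and $\td(y_j,a_j)\le\sep(A)/3$ for all $j$. It finds an admissible pair minimizing $\td(\cQ,y)$, optimizing each $y_j$ separately.
\end{enumerate}
\texttt{Output}: $\cQ$. For each point sent, its machine is told the cluster index of the points it represents and how many of them to discard.
\end{Frame}

Rounding can change the cost of a clustering by far more than $\OPT$. However, we only need to \emph{compare} clusterings. When the centers are well separated, the errors cancel at points that both clusterings send to nearly the same place, and the remaining errors are small.

\begin{lemma}\label{lem:swap}
Let $|\td-d|\le\lambda$, $0<\eta\le1/10$, $\mu=\lambda/\eta$ and $\sigma=\lambda/\eta^2$. Suppose each of $c,y\in V^k$ has pairwise $d$-distances greater than $3\sigma$. Let $\cP,\cQ$ be clusterings such that $\td(\cQ,y)\le\td(\cP,c')$ for every $c'\in V^k$ with $\max_i d(c_i,c_i')\le\mu$. Then
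\[
\cost(\cQ)\le(1+5\eta)\,d(\cP,c)+5z\mu .
\]
\end{lemma}

\begin{proof}
Match $c_i$ with $y_j$ if $d(c_i,y_j)\le\mu$. By separation, each center has at most one partner. Form $c'$ and $y'$ from $c$ and $y$ by replacing each matched center with its partner. By hypothesis,
\[
d(\cQ,y')-d(\cP,c)\le\big[d(\cQ,y')-\td(\cQ,y)\big]+\big[\td(\cP,c')-d(\cP,c)\big].
\]
A point contributes at most $\lambda$ to a bracket if its center there is unmatched, and at most $\lambda+\mu\le2\mu$ otherwise. The at most $2z$ points kept by only one of $\cP,\cQ$ thus contribute at most $4z\mu$. For $v\in P_i\cap Q_j$ there are three cases.
\begin{itemize}
\item If $c_i$ and $y_j$ are partners, the two contributions of $v$ cancel exactly.
\item If both are unmatched, then $v$ contributes at most $2\lambda$, while $d(c_i,y_j')>\mu$.
\item Otherwise $v$ contributes at most $4\mu$, while $d(c_i,y_j')\ge3\sigma-\mu\ge2\sigma$. Indeed, either $y_j'$ is another entry of $c$, or $y_j'=y_j$ and $c_i$ is within $\mu$ of another entry of $y$.
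\end{itemize}
In each case $v$ contributes at most $2\eta\,d(c_i,y_j')\le2\eta\big(d(v,c_i)+d(v,y_j')\big)$. Summing gives
$(1-2\eta)\,d(\cQ,y')\le(1+2\eta)\,d(\cP,c)+4z\mu$, and dividing by $1-2\eta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Algorithm 3 sends $O(sk+z+T)=O(sk+(z+1)/\alpha^3)$ words and takes time $n^{O(1+1/\alpha)}$.

We claim that step 1 leaves no gap above $2W/T$. Otherwise, since gaps never increase, the points sent and one more form a set of $sk+z+T+1$ points in which any two on the same machine are more than $2W/T$ apart. At most $sk$ of these lie within $W/T$ of an optimal center. Each of the others is an outlier or pays more than $W/T$, so there are at most $z+T$ of them, a contradiction. Therefore
\[
|\td-d|\le\lambda\le\frac{\eta^3W}{z+q}\le\frac{\gamma}{3(z+q)},\qquad
\lambda\le\mu\le\sigma\le\frac{D}{100},\qquad z\mu\le\eta W .
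\]

Lemma \ref{lem:list} with $r=D/6$ gives a listed set $A$ with $\td(a_i,c_i)\le D/6$ for all $i$. Let $\cP$ be the clustering it induces under $\td$. Lemma \ref{lem:round}, with $g(v,i)=\td(v,a_i)$ and $\theta=D/4$, gives $d(\cP,c)\le\OPT+\alpha W/2$. By Fact \ref{fact:move}, $\sep(A)>2D/3-\lambda>3D/5>12\sigma$. If $d(c_i,c_i')\le\mu$ for all $i$, then $\td(c_i',a_i)\le\mu+\lambda+D/6\le D/5$. So $(\cP,c')$ is admissible, and the chosen pair satisfies $\td(\cQ,y)\le\td(\cP,c')$.

By admissibility, the entries of $y$ are more than $4\sigma-\lambda\ge3\sigma$ apart under $d$. The entries of $c$ are more than $D\ge3\sigma$ apart. Lemma \ref{lem:swap} now yields
\[
\cost(\cQ)\le(1+5\eta)\left(\OPT+\frac{\alpha W}{2}\right)+5\eta W\le\OPT+\frac{\alpha W}{2}+13\eta W\le\OPT+\alpha W .
\]
Hence $\cQ$ is $\epsilon$-close.
\end{proof}

\appendix
\section{The Dependence on $\alpha$}\label{sec:alpha}

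We show that no protocol achieves $\tilde O(sk+z)$ communication uniformly in $\alpha$. We use the lower bound of Jayram, Kumar and Sivakumar for the tribes function \cite{JKS}: if two players hold $X_1,\dots,X_u\subseteq[u]$ and $Y_1,\dots,Y_u\subseteq[u]$, then deciding with bounded error whether $X_g\cap Y_g\ne\emptyset$ for all $g$ requires $\Omega(u^2)$ bits.

\begin{theorem}
For infinitely many $z$, there is a family of instances satisfying the hypotheses of Theorem \ref{thm:main} (with $\kappa=1$), with $s=2$, $k=\Theta(z^{1/6})$, $n=(k+1)z$, $\alpha=\Theta(z^{-5/6})$ and $\epsilon=1/m$, on which finding an $O(\epsilon)$-close clustering with probability $2/3$ requires $\Omega(z^{7/6}/\log z)$ bits.
\end{theorem}

\begin{proof}
Let $u$ be a large power of $64$, and put $k=u^{1/6}$ and $z=4u$. Let $H_1,\dots,H_u\in\{\pm1\}^u$ be the rows of a Hadamard matrix. Given $k$ pairs $(X_g,Y_g)$, put $X_0=Y_0=\emptyset$, and build a group of $4u$ labelled points for each $g=0,\dots,k$.

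Machine 1 has a point for each $x\in[u]$, with label $H_x$ if $x\in X_g$ and $0$ otherwise. Machine 2 has $3u$ points whose labels sum to $u^{-1/2}\sum_{x\in Y_g}H_x$. Each of these labels has at most one nonzero entry, a multiple of $u^{-1/2}$ in $[-1,1]$. This is possible because the required sum has Euclidean norm at most $\sqrt u$, and hence $\ell_1$ norm at most $u$. Every point is described by $O(\log u)$ bits.

Within a group, distinct points on the same machine are at distance $4$. Points on different machines are at distance $3$ minus the inner product of their labels. All these distances lie in $[2,4]$, so they form a metric. Put $F=13u-4$. Serving the group from the point $x$ of machine 1 costs $F-\sqrt u$ if $x\in X_g\cap Y_g$, and $F$ otherwise. Serving it from a point of machine 2 costs at least $14u-4$.

Now scale group $g$ by $1+g\beta$, where $\beta=1/(26k\sqrt u)$, and place different groups at distance $u^3$. A group costs $(1+g\beta)F$ if its sets are disjoint, and at most $F-\sqrt u/2\le F-\beta F$ otherwise. So the most expensive group exceeds every other by at least $\beta F$, and it is group $0$ exactly when all $k$ pairs intersect.

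Take $\alpha=\beta/(3k)=1/(78u^{5/6})$. Since $\OPT\le2kF$, we have $\alpha\OPT<\beta F$. In a $(1+\alpha)$-approximate clustering, each cluster lies within one group. As $m=4uk$, the clusters are $k$ whole groups, and the omitted group must be the most expensive one. The instance is therefore stable with $\epsilon=1/m$, and its clusters have size $4u\ge L_0$.

An $O(\epsilon)$-close clustering misplaces $O(1)$ points, so it tells machine 2 whether group $0$ is the omitted one. Split $u$ pairs into $u/k$ blocks, run the protocol $O(\log u)$ times on each block, and take majorities. This decides the tribes function, so one run needs $\Omega(ku/\log u)$ bits.
\end{proof}

\end{document}
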